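# Zero-noise limits of bilevel optimal control problems with final-state-dependent lower level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We add small Brownian or fractional Brownian noise to an optimistic bilevel optimal control problem whose follower reacts to the final state, and we allow the leader to use feedback. The dynamics are control-affine, the running cost is convex and coercive in the control, and the follower is semialgebraic or, more generally, stratifiable. Under an openness condition on the endpoint map we determine the zero-noise limit in two settings: nonlinear dynamics with nondegenerate additive noise, and controllable linear dynamics with unconstrained controls and arbitrary additive noise. In general the limit is neither the optimistic nor the pessimistic value. It is the value of a deterministic problem in which the follower's responses are selected by an explicit transversality condition. For nondegenerate Brownian noise and unconstrained controls with cost of growth $|u|^p$, this condition involves exactly the Lie brackets of length $l$ with $p<2l/(2l-1)$. All of these thresholds occur for linear followers.

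*Keywords:* Bilevel programming, Optimal control, Zero-noise limit, Lie brackets, Polar sets, Fractional Brownian motion

## 1. Introduction and notations

The subject of this paper is the stability under noise of the optimistic bilevel optimal control problem

$$
\begin{aligned}
J(x,u,y):=F_0(x(T),y)+\int_0^T F_1(t,x(t),u(t),y)\,dt&\to\min_{x,u,y}\\
\dot x(t)&=b(x(t))+B(x(t))u(t)\quad\text{a.e.}\\
x(0)&=x_0\\
u(t)&\in U\quad\text{a.e.}\\
y&\in\Psi(x(T)),
\end{aligned}\tag{1}
$$

in which $\Psi(z)\subseteq\mathbb R^{n'}$ is the set of global solutions of the follower's problem

$$
f(z,y)\to\min_y,\qquad g(z,y)\le 0,\qquad h(z,y)=0.\tag{2}
$$

The following assumptions are in force throughout, with some constants $c,C,\kappa>0$.

- $T>0$ and $x_0\in\mathbb R^n$ are given. The vector field $b$ and the columns $B_1,\dots,B_m$ of $B$ are $C^\infty$ and globally Lipschitz.
- $U$ is either $\mathbb R^m$ or a nonempty compact convex set. Controls belong to $\mathcal U:=L^p([0,T];U)$, where $1<p<\infty$.
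- $F_0$ and $F_1$ are continuous, $F_1$ is convex in $u$, and for $u\in U$ we have
$$-C\le F_0\le C(1+|x|^\kappa+|y|^\kappa),\qquad c|u|^p-C\le F_1\le C(1+|x|^\kappa+|y|^\kappa+|u|^p).$$
- $f,g,h$ are continuous. For every $z$ the set $\Psi(z)$ is nonempty and its elements satisfy $|y|\le C(1+|z|^\kappa)$.

Let $v_{\rm opt}$ be the infimum in (1). The pessimistic value $v_{\rm pes}$ is obtained by maximizing over $y\in\Psi(x(T))$ before minimizing over $u$.

Benita and Mehlitz [4] studied this model with bounded controls, more general dynamics and additional terminal constraints. Their maximum principle assumes that $\Psi$ is inner semicontinuous at the solution. This fails where the follower's response jumps, and such points often form a lower-dimensional set. The optimistic model then presupposes that the leader can end *exactly* on that set. We ask when this is justified.

To this end let $W$ be a $d$-dimensional fractional Brownian motion with Hurst index $H\in(0,1)$, so that $H=1/2$ is the Brownian case. We take $W$ in its Mandelbrot–Van Ness representation [12] by a Brownian motion $\beta$ of a complete filtration $(\mathcal F_t)$. A *strategy* is a progressively measurable process $u$ with paths in $\mathcal U$. For $\Sigma\in\mathbb R^{n\times d}$ and $\varepsilon>0$ we define

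$$
X(t)=x_0+\int_0^t\big(b(X)+B(X)u\big)\,ds+\varepsilon\Sigma W(t),\qquad
v(\varepsilon):=\inf_u\ \mathbb E\Big[\min_{y\in\Psi(X(T))}J(X,u,y)\Big].
$$

Thus the follower remains cooperative. The minimum is measurable by the projection theorem, since the graph of $\Psi$ is a Borel set.

The limit of $v(\varepsilon)$ as $\varepsilon\to0$ is governed by the integer

$$
j:=\text{the largest integer strictly less than }qH,\qquad
q:=\begin{cases}p/(p-1)&\text{if }U=\mathbb R^m,\\ 1&\text{if }U\text{ is compact.}\end{cases}
$$

Suppose that $\mathbb R^n$ is split into countably many submanifolds $M$ on each of which $\Psi$ is inner semicontinuous, and that $\operatorname{rank}\Sigma=n$. Keep a point $z\in M$ if $T_zM$ and the Lie brackets of $B_1,\dots,B_m$ of length at most $j$ together span $\mathbb R^n$ at $z$. Delete all other points with their responses, and close what remains of the graph of $\Psi$. Theorem 4.1 says that $v(\varepsilon)$ converges to the value of the resulting deterministic problem, provided the endpoint map is open at one of its optimal controls. Theorem 4.2 gives the corresponding result for controllable linear dynamics with $U=\mathbb R^m$ and arbitrary $\Sigma$. Nonlinear dynamics with degenerate noise are not treated.

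Section 2 reduces the question to two properties of a terminal set. In Section 3 we decide which submanifolds can be hit at time $T$. Section 4 contains the main theorems, criteria for the limit to equal $v_{\rm opt}$ or $v_{\rm pes}$, and examples in which it lies strictly between them.

Existence and stationarity in bilevel optimal control are surveyed in [13]. For static games, Bagwell [1] observed that small noise can destroy the advantage of a leader, and von Stengel and Zamir [17] described the pessimistic value through full-dimensional response regions. For discontinuous data, the vanishing viscosity method of Barles and Perthame [2] gives bounds in terms of semicontinuous envelopes, which need not coincide. The threshold $p=2$ for fully actuated systems is classical, since the drift of a Brownian bridge lies in $L^p$ exactly for $p<2$; Cannarsa and Cardaliaguet [5] used such bridges for superquadratic Hamilton–Jacobi equations. Random targets are studied in [18] for linear systems and in [6] for scalar problems with power costs. Deterministic attainability of manifolds is treated in [16], and [9] contains a Chow–Rashevskii theorem for a rough perturbation that is known in advance. We are not aware of an earlier result containing the higher bracket thresholds, the criteria of Section 3, or the resulting limit.

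We borrow three devices: conditioning on the last short time interval [8], privileged coordinates [3, 11], and the small-time scaling of the Kalman flag [15].

Let us fix some notation. Submanifolds are embedded, $C^\infty$ and of pure dimension. The letter $C$ denotes varying deterministic constants, whereas the symbols $O$ and $o$ may depend on a fixed sample path. The fields $B_i$ are the *brackets* of length one. If $Y$ and $Z$ are brackets, then so is $[Y,Z]$, and the lengths add. We write $\mathcal D_i(z)$ for the span at $z$ of all brackets of length at most $i$, with $\mathcal D_0(z)=\{0\}$. Vector fields act on functions as derivations.

For $u\in\mathcal U$ and a continuous path $w$ with $w(0)=0$, let $x_{u,w}$ solve $x=x_0+\int_0^\cdot(b(x)+B(x)u)\,ds+w$, and put $x_u:=x_{u,0}$. By Gronwall's lemma,

$$
\|x_u\|_\infty\le C,\qquad \|x_{u,w}-x_u\|_\infty\le C\|w\|_\infty\tag{3}
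$$

hold uniformly for $u$ in bounded subsets of $\mathcal U$. If $u_k\to u$ weakly in $L^p$, then $x_{u_k}\to x_u$ uniformly, by the Arzelà–Ascoli theorem. Under uniform convergence of $x$ and convergence of $y$, the functional $J$ is continuous for strong convergence of $u$, and it is sequentially lower semicontinuous for weak convergence of $u$ [10].

## 2. Zero-noise limits and selecting sets

We begin with the regularity condition on the upper level.

**Definition 2.1.** (Regular control)
A control $\bar u\in\mathcal U$ is *regular* if $u\mapsto x_u(T)$ maps every neighbourhood of $\bar u$ in $\mathcal U$ onto a neighbourhood of $x_{\bar u}(T)$.

Upper level regularity in the sense of [4, Definition 4.1] implies regularity, by Robinson's stability theorem [14]. If $U=\mathbb R^m$, then every control is regular in the following two cases.

- The system is linear and controllable. Here the open mapping theorem applies.
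- We have $b=0$ and the brackets span $\mathbb R^n$ everywhere. Here one compresses $\bar u$ into a slightly shorter interval and applies the Chow–Rashevskii theorem on the rest.

**Definition 2.2.** (Selecting set)
A set $S\subseteq\mathbb R^n$ is *selecting* if the following conditions hold.

(S1) For every $\varepsilon>0$ and every strategy, $X(T)\in S$ almost surely.

(S2) For every $\bar u\in\mathcal U$ with $x_{\bar u}(T)\in S$ and every $y\in\Psi(x_{\bar u}(T))$ there are strategies $u^\varepsilon$, with states $X^\varepsilon$, such that $\sup_\omega\|u^\varepsilon-\bar u\|_p\to0$ and $\operatorname{dist}(y,\Psi(X^\varepsilon(T)))\to0$ almost surely as $\varepsilon\to0$.

Put $G_S:=\{(z,y)\mid z\in S,\ y\in\Psi(z)\}$ and consider the deterministic problem

$$
J(x_u,u,y)\to\min_{u\in\mathcal U,\;y},\qquad (x_u(T),y)\in\operatorname{cl}G_S.\tag{4}
$$

Let $\underline v_S$ be its value, and let $\overline v_S$ be the infimum obtained with $G_S$ in place of $\operatorname{cl}G_S$.

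**Theorem 2.1.**
Let $S$ be selecting.

(i) Problem (4) has an optimal solution, and
$$\underline v_S\le\liminf_{\varepsilon\to0}v(\varepsilon)\le\limsup_{\varepsilon\to0}v(\varepsilon)\le\overline v_S.$$

(ii) If some optimal control of (4) is regular, then $v(\varepsilon)\to\underline v_S=\overline v_S$.

(iii) In the situation of (ii), let strategies $u^\varepsilon$ and random responses $y^\varepsilon\in\Psi(X^\varepsilon(T))$ satisfy $\mathbb EJ(X^\varepsilon,u^\varepsilon,y^\varepsilon)-v(\varepsilon)\to0$. Then the uniform distance from $(X^\varepsilon,y^\varepsilon)$ to the set of optimal pairs $(x_u,y)$ of (4) tends to zero in probability.

**Proof:**
We first record a compactness property. Let $w_k\to0$ uniformly, $x_k:=x_{u_k,w_k}$ and $(x_k(T),y_k)\in\operatorname{cl}G_S$, and let $J(x_k,u_k,y_k)$ be bounded above. Coercivity, (3) and the growth condition on $\Psi$ give a subsequence along which $u_k\to u\in\mathcal U$ weakly, $x_k\to x_u$ uniformly and $y_k\to y$. The limit is feasible for (4), and along this subsequence

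$$
J(x_u,u,y)\le\liminf J(x_k,u_k,y_k).\tag{5}
$$

(i) Apply (S1) to a deterministic control $u$ and let $\varepsilon\to0$. This gives $x_u(T)\in\operatorname{cl}S$, so (4) is feasible by local boundedness of $\Psi$. The compactness property with $w_k=0$ yields an optimal solution.

Let $\gamma>0$. Arguing by contradiction with (5), we find $r>0$ such that $J(x_{u,w},u,y)\ge\underline v_S-\gamma$ whenever $\|w\|_\infty\le r$ and $(x_{u,w}(T),y)\in G_S$. By (S1), every strategy therefore satisfies

$$
\min_{y\in\Psi(X(T))}J(X,u,y)\ge\underline v_S-\gamma\quad\text{almost surely on }\{\varepsilon\|\Sigma W\|_\infty\le r\}.\tag{6}
$$

The probability of this event tends to one, and $J$ is bounded below. This proves the lower estimate.

Now let $(x_{\bar u}(T),y)\in G_S$ and take $u^\varepsilon$ from (S2). Continuity of $J$ gives

$$
\limsup_{\varepsilon\to0}\ \min_{y'\in\Psi(X^\varepsilon(T))}J(X^\varepsilon,u^\varepsilon,y')\le J(x_{\bar u},\bar u,y)\quad\text{almost surely.}
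$$

For small $\varepsilon$, (3) and the growth conditions bound these minima by a fixed polynomial in $\|W\|_\infty$, which is integrable. Fatou's lemma proves the upper estimate.

(ii) Let $(\bar u,y)$ be optimal for (4) with $\bar u$ regular. Choose $(z_k,y_k)\in G_S$ converging to $(x_{\bar u}(T),y)$. Regularity provides $u_k\to\bar u$ with $x_{u_k}(T)=z_k$ for large $k$. Hence $\overline v_S\le\underline v_S$.

(iii) Put $J^\varepsilon:=J(X^\varepsilon,u^\varepsilon,y^\varepsilon)$. By (6), the negative part of $J^\varepsilon-\underline v_S$ tends to zero in mean. Since $\mathbb EJ^\varepsilon\to\underline v_S$, we obtain $J^\varepsilon\to\underline v_S$ in mean. Every sequence $\varepsilon_k\to0$ thus has a subsequence along which this convergence is almost sure. Along it, the compactness property and (5) show that the distance in question tends to zero almost surely. ∎

## 3. Terminal manifolds under noise

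On $[T-\tau,T]$ the noise moves the state by about $\tau^H$. A control of finite cost moves it by at most about $\tau^{l/q}$ along a bracket of length $l$. This section turns that comparison into exact criteria.

**Definition 3.1.** (Polar sets and attainability)
A set $P\subseteq\mathbb R^n$ is *polar* if $X(T)\notin P$ almost surely, for every $\varepsilon>0$ and every strategy.

A submanifold $M$ is *attainable at* $z\in M$ if for every $\bar u\in\mathcal U$ with $x_{\bar u}(T)=z$ there are strategies $u^\varepsilon$ such that $\sup_\omega\|u^\varepsilon-\bar u\|_p\to0$ and, almost surely, $X^\varepsilon(T)\in M$ for all sufficiently small $\varepsilon$.

We need one fact on controls and two on the noise. For $u\in\mathcal U$ put $\eta(\tau):=\int_{T-\tau}^T|u|\,dt$. Hölder's inequality gives $\eta(\tau)=o(\tau^{1/q})$ if $U=\mathbb R^m$, and $\eta(\tau)=O(\tau)$ if $U$ is compact. In both cases

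$$
\eta(\tau)=O(\tau^{1/q}),\qquad\eta(\tau)^{j+1}=o(\tau^H).\tag{7}
$$

For $0<\alpha<H$, the $\alpha$-Hölder constant $[W]_\alpha$ of $W$ on $[0,T]$ is almost surely finite. Integrals of smooth kernels against $W$ are defined by integration by parts. If a smooth kernel satisfies $Q(\sigma)=O(\sigma^r)$ at zero for an integer $r\ge0$, this gives

$$
\Big|\int_t^{t'}Q(T-s)\,dW(s)\Big|\le C[W]_\alpha(T-t)^{r+\alpha},\qquad t\le t'\le T.\tag{8}
$$

Finally, put $I_i(\tau):=\int_{T-\tau}^T\frac{(T-s)^i}{i!}\,dW(s)$. Up to an $\mathcal F_t$-measurable term, $W(s)-W(t)$ is a positive multiple of $\int_t^s(s-r)^{H-1/2}d\beta(r)$. By Fubini's theorem, $I_i(\tau)$ is therefore an $\mathcal F_{T-\tau}$-measurable term plus a positive multiple of $\int_{T-\tau}^T(T-r)^{i+H-1/2}d\beta(r)$. Given $\mathcal F_{T-\tau}$, it is thus Gaussian with covariance $c_i\tau^{2i+2H}\,\mathrm{Id}$, where $c_i>0$.

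**Lemma 3.1.**
Let $\xi_\tau\in\mathbb R$ and the row vectors $a_\tau\in\mathbb R^d$ be $\mathcal F_{T-\tau}$-measurable. Suppose that on an event $\Omega_0$ we have $\liminf_{\tau\to0}|a_\tau|>0$ and $\xi_\tau+a_\tau I_i(\tau)=o(\tau^{i+H})$. Then $\Omega_0$ has probability zero.

**Proof:**
By conditioning on $\mathcal F_{T-\tau}$, the event

$$\Omega(\gamma,\tau):=\{|a_\tau|\ge\gamma,\ |\xi_\tau+a_\tau I_i(\tau)|\le\gamma^2\tau^{i+H}\}$$

has probability at most $C\gamma$. We have $\Omega_0\subseteq\liminf_l\liminf_k\Omega(1/l,1/k)$, so two applications of Fatou's lemma finish the proof. ∎

We first treat nondegenerate noise. For $\theta\in C_c^\infty(\mathbb R^n)$ define

$$
P_\theta:=\{z\mid\nabla\theta(z)\ne0,\ (B_{i_1}\cdots B_{i_l}\theta)(z)=0\text{ for all }0\le l\le j\text{ and all }i_1,\dots,i_l\}.
$$

**Lemma 3.2.**
If $\operatorname{rank}\Sigma=n$, then $P_\theta$ is polar.

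**Proof:**
Choose $\alpha<H$ with $2\alpha>H$ and $\alpha+1/q>H$. Fix a sample path with $z:=X(T)\in P_\theta$. Let $\zeta$ solve $\dot\zeta=B(\zeta)u$ backwards from $\zeta(T)=z$, and put $t:=T-\tau$.

For smooth $\chi$ we have $\frac{d}{ds}\chi(\zeta)=\sum_iu_i(B_i\chi)(\zeta)$. Integrating this identity $j+1$ times from $T$ and using (7), we get

$$
\theta(\zeta(t))=O(\eta(\tau)^{j+1})=o(\tau^H).
$$

For $s\in[t,T]$ we also have

$$
\zeta(s)-X(s)=\varepsilon\Sigma(W(T)-W(s))+\int_s^Tb(X)\,dr+\int_s^T\big(B(X)-B(\zeta)\big)u\,dr.
$$

Gronwall's lemma gives $\sup_{[t,T]}|\zeta-X|=O(\tau^\alpha)$. Inserting this bound into the last integral yields

$$
\zeta(t)-X(t)=\varepsilon\Sigma I_0(\tau)+O(\tau+\tau^{\alpha+1/q}).
$$

Taylor's formula at $X(t)$, whose remainder is $O(\tau^{2\alpha})$, now shows

$$
\theta(X(t))+\varepsilon\nabla\theta(X(t))\Sigma\,I_0(\tau)=o(\tau^H).
$$

The anticipating curve $\zeta$ no longer appears, and $X(t)$ is $\mathcal F_t$-measurable. Moreover $\nabla\theta(X(t))\Sigma\to\nabla\theta(z)\Sigma\ne0$. Hence Lemma 3.1 applies. ∎

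**Definition 3.2.** (Transversal point)
A point $z$ of a submanifold $M$ is *transversal* if $T_zM+\mathcal D_j(z)=\mathbb R^n$.

The sets $P_\theta$ are defined by all products of the $B_i$, whereas transversality involves only their brackets. The next lemma bridges this gap without any constant rank assumption.

**Lemma 3.3.**
The non-transversal points of a submanifold $M$ are covered by countably many sets $P_\theta$.

**Proof:**
We use induction on $\dim M$.

Let $\mathbf Y=(Y_1,\dots,Y_r)$ be a possibly empty list of brackets with $\dim M+r<n$. Let $O_{\mathbf Y}$ be the open subset of $M$ on which these brackets are linearly independent modulo $TM$. The map

$$
\Phi(z,s):=e^{s_rY_r}\circ\dots\circ e^{s_1Y_1}(z)
$$

is an immersion at the points of $O_{\mathbf Y}\times\{0\}$, and its domain has dimension less than $n$. Each point of $O_{\mathbf Y}$ therefore has a neighbourhood $O$ in $M$ and a function $\theta\in C_c^\infty(\mathbb R^n)$ such that $\nabla\theta\neq0$ on $O$ and $\theta\circ\Phi=0$ near $O\times\{0\}$. Differentiation in $s$ gives

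$$
Y_1^{k_1}\cdots Y_r^{k_r}\theta=0\quad\text{on }O\qquad\text{for all }k_1,\dots,k_r\ge0.\tag{9}
$$

Fix countably many triples $(\mathbf Y,O,\theta)$ such that every $O_{\mathbf Y}$ is covered by the associated sets $O$.

Consider the countably many functions $\chi=Z_1\cdots Z_l\theta$, where $l\ge0$, the $Z_i$ are brackets and $\theta$ comes from one of these triples. Each set

$$
M_\chi:=\{z\in M\mid\chi(z)=0,\ \nabla\chi(z)|_{T_zM}\ne0\}
$$

is empty or a submanifold of dimension $\dim M-1$. It is always empty if $\dim M=0$. A non-transversal point of $M$ that lies in $M_\chi$ is also non-transversal for $M_\chi$. All such points are covered by the induction hypothesis.

It remains to treat a non-transversal point $z$ that lies in no $M_\chi$. Choose $\mathbf Y$, consisting of brackets of length at most $j$, so that for each $i\le j$ its members of length at most $i$ form a basis of $(T_zM+\mathcal D_i(z))/T_zM$. Then $\dim M+r<n$, and $z\in O$ for one of the triples $(\mathbf Y,O,\theta)$. We claim that

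$$
(Z_1\cdots Z_l\theta)(z)=0\quad\text{whenever the lengths of }Z_1,\dots,Z_l\text{ sum to at most }j.\tag{10}
$$

This implies $z\in P_\theta$.

For $l=0$ the claim follows from (9). Assume it for $l-1$ factors. Then two operations are available for products of $l$ factors.

- Interchanging neighbouring factors changes the product by one with $l-1$ factors and the same total length. Hence the value in (10) does not depend on the order of the factors.
- The function $\chi:=Z_2\cdots Z_l\theta$ vanishes at $z$. Since $z\notin M_\chi$, its gradient annihilates $T_zM$. Write $Z_1(z)=\sum_ac_aY_a(z)$ modulo $T_zM$, using only brackets $Y_a$ that are not longer than $Z_1$. Then $(Z_1\chi)(z)=\sum_ac_a(Y_a\chi)(z)$.

Move each factor to the front in turn and replace it by members of $\mathbf Y$. The total length does not increase. After a final reordering, the value in (10) is a linear combination of values of the form (9), so it vanishes. ∎

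**Theorem 3.1.**
Let $\operatorname{rank}\Sigma=n$ and let $M$ be a submanifold.

(i) The set of non-transversal points of $M$ is polar.

(ii) $M$ is attainable at each of its transversal points.

**Proof:**
Statement (i) follows from Lemmas 3.2 and 3.3.

For (ii), let $z=x_{\bar u}(T)$ be transversal. If $j=0$, then $M$ is open and $u^\varepsilon=\bar u$ works. Let $j\ge1$, so that $U=\mathbb R^m$, and fix $\alpha\in(j/q,H)$.

*Step 1: a correction without noise.* Choose a small neighbourhood $V$ of $z$ in which $M$ is closed and the nearest point projection $\pi$ onto $M$ is smooth. Choose brackets $Y_a$ of lengths $l_a\le j$ that form a basis of a complement of $TM$ near $z$. For $x\in V$ and $\rho:=\operatorname{dist}(x,M)$ we can write

$$
\pi(x)-x=\xi+\sum_ac_aY_a(\pi(x)),\qquad\xi\in T_{\pi(x)}M,\qquad|\xi|+\sum_a|c_a|\le C\rho.
$$

We use the standard formula for commutators of flows [11]. For a bracket $Y$ of length $l$ and either sign, there is a piecewise constant control $\mu$ on $[0,1]$ such that $s\mu$ steers $\dot\zeta=B(\zeta)u$ from $x'$ to $x'\pm s^lY(x')+O(s^{l+1})$, locally uniformly in $x'$.

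Concatenate these controls with $s=|c_a|^{1/l_a}$ and the signs of the $c_a$, and rescale time to $[0,1]$. We obtain a control $\mu_x$ which is Borel in $x$ and steers $x$ to $\pi(x)-\xi+O(\rho^{1+1/j})$. Since $\operatorname{dist}(\pi(x)-\xi,M)=O(\rho^2)$, its endpoint $x^+$ satisfies

$$
\|\mu_x\|_\infty\le C\rho^{1/j},\qquad\operatorname{dist}(x^+,M)\le C\rho^{1+1/j}.\tag{11}
$$

*Step 2: the strategy.* Put $\tau_k:=2^{-k}\varepsilon$ and $t_k:=T-\tau_k$. On $[0,T-2\varepsilon)$ let $u^\varepsilon:=\bar u$. On $[T-2\varepsilon,t_0)$ run the rest of $\bar u$ at double speed, that is, $u^\varepsilon(t):=2\bar u(2t-T+2\varepsilon)$. On $[t_k,t_{k+1})$ put

$$
u^\varepsilon(t):=\tau_{k+1}^{-1}\,\mu_{X^\varepsilon(t_k)}\big((t-t_k)/\tau_{k+1}\big)
$$

if $X^\varepsilon(t_k)\in V$ and $\operatorname{dist}(X^\varepsilon(t_k),M)\le\tau_k^\alpha$. Otherwise put $u^\varepsilon:=0$ on this interval. By (11), every sample path satisfies

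$$
\int_{t_0}^T|u^\varepsilon|\,dt\le C\varepsilon^{\alpha/j},\qquad
\int_{t_0}^T|u^\varepsilon|^p\,dt\le C\sum_k\tau_k^{p(\alpha/j-1/q)}\le C\varepsilon^{p(\alpha/j-1/q)}.
$$

The accelerated part contributes $2^{p-1}\int_{T-2\varepsilon}^T|\bar u|^p\,dt$ to $\|u^\varepsilon\|_p^p$. Hence $\sup_\omega\|u^\varepsilon-\bar u\|_p\to0$.

*Step 3: the strategy hits $M$.* Fix a path with $[W]_\alpha<\infty$. Without noise, and after undoing the acceleration, the state solves the equation of $x_{\bar u}$ on $[T-2\varepsilon,T]$ with $b/2$ in place of $b$. Together with (3), this gives

$$
|X^\varepsilon(t_0)-z|\le C\varepsilon(1+[W]_\alpha)\le\tau_0^\alpha
$$

for small $\varepsilon$. For such $\varepsilon$ the state stays within $C\varepsilon^{\alpha/j}$ of $z$ on $[t_0,T]$, and hence in $V$.

Suppose that $\operatorname{dist}(X^\varepsilon(t_k),M)\le\tau_k^\alpha$. We compare $X^\varepsilon$ on $[t_k,t_{k+1}]$ with the trajectory of Step 1 and obtain

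$$
\operatorname{dist}(X^\varepsilon(t_{k+1}),M)\le C\big(\tau_k^{\alpha(1+1/j)}+\tau_k+\varepsilon[W]_\alpha\tau_k^\alpha\big)\le\tau_{k+1}^\alpha.
$$

The last inequality holds for small $\varepsilon$, uniformly in $k$. By induction $\operatorname{dist}(X^\varepsilon(T),M)=0$. As $M$ is closed in $V$, we conclude that $X^\varepsilon(T)\in M$. ∎

We now allow an arbitrary matrix $\Sigma$ in the *linear case*. By this we mean that $b(x)=Ax$, $B$ is constant, $U=\mathbb R^m$ and $[B\,|\,AB\,|\dots|\,A^{n-1}B]$ has rank $n$. Put

$$
K_i:=\sum_{l=0}^i\operatorname{im}A^lB,\qquad N_i:=\sum_{l=0}^i\operatorname{im}A^l\Sigma,\qquad
\delta:=\begin{cases}0&\text{if }qH>1,\\1&\text{if }qH\le1,\end{cases}
$$

with $K_i=N_i=\{0\}$ for $i<0$. A submanifold $M$ has *constant rank* if all numbers $\dim(T_zM+K_i+N_l)$ are independent of $z\in M$. On such a manifold the condition

$$
N_i\subseteq T_zM+K_{i-\delta}\qquad\text{for all }i\ge0\tag{12}
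$$

holds either at every point or at none.

**Theorem 3.2.**
In the linear case, let $M$ have constant rank.

(i) If (12) fails, then $M$ is polar.

(ii) If (12) holds, then $M$ is attainable at each of its points.

**Proof:**
Let $E$ be one of the spaces $K_i+N_l$. The projection $M\to\mathbb R^n/E$ has constant rank, so it maps a small neighbourhood of any $z\in M$ onto a submanifold. Consequently, every row vector that annihilates $T_zM+E$ equals $\nabla\theta(z)$ for a function $\theta\in C_c^\infty(\mathbb R^n/E)$ vanishing on $M$ near $z$. We regard $\theta$ as a function on $\mathbb R^n$ that is invariant under translations by $E$.

(i) Let $i$ be the least index at which (12) fails, and put $E:=K_{i-\delta}+N_{i-1}$. Then $T_zM+E=T_zM+K_{i-\delta}$ does not contain $\operatorname{im}A^i\Sigma$. We can therefore cover $M$ by countably many relatively open sets $O$, each with an $E$-invariant function $\theta$ such that $\theta=0$ and $\nabla\theta\,A^i\Sigma\ne0$ on $O$.

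Fix $\alpha\in(H/2,H)$ and a path with $X(T)\in O$. The point $R_\tau:=e^{A\tau}X(T-\tau)$ is $\mathcal F_{T-\tau}$-measurable, and

$$
X(T)-R_\tau=\int_{T-\tau}^Te^{A(T-s)}Bu\,ds+\varepsilon\int_{T-\tau}^Te^{A(T-s)}\Sigma\,dW.
$$

Modulo $E$, the first term is $O(\tau^{i+1-\delta}\eta(\tau))$. This is $o(\tau^{i+H})$: the case $\delta=0$ is clear, and for $\delta=1$ we have $j=0$ and use (7). By (8), the second term is $\varepsilon A^i\Sigma I_i(\tau)+O(\tau^{i+1+\alpha})$ modulo $E$, and $I_i(\tau)=O(\tau^{i+\alpha})$. Taylor's formula in $\mathbb R^n/E$ gives

$$
0=\theta(X(T))=\theta(R_\tau)+\varepsilon\nabla\theta(R_\tau)A^i\Sigma\,I_i(\tau)+o(\tau^{i+H}).
$$

Since $R_\tau\to X(T)$, Lemma 3.1 shows that $O$ is polar.

(ii) Let $z=x_{\bar u}(T)\in M$. For $0\le i<n$ put $E_i:=K_{i-1}+N_{i-1+\delta}$. By (12), $T_zM+E_i=T_zM+K_{i-1}$.

Let the rows of $\Lambda_i$ be a basis of a complement of $(T_zM+K_i)^\perp$ in $(T_zM+K_{i-1})^\perp$, omitting empty blocks. Then $\Lambda_iA^lB=0$ for $l<i$, and $\Lambda_iA^iB$ has full row rank. Since $K_{n-1}=\mathbb R^n$, the stacked matrix $\Lambda$ has full row rank and kernel $T_zM$. Choose $E_i$-invariant vector functions $\theta_i$ that vanish on $M$ near $z$ and satisfy $\nabla\theta_i(z)=\Lambda_i$. With $\Theta:=(\theta_i)_i$, we have $M=\Theta^{-1}(0)$ near $z$.

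Let $D_\tau$ multiply the $i$-th block by $\tau^{-i}$. As $\tau\to0$,

$$
D_\tau\Lambda e^{A\tau\sigma}B\to\Big(\frac{\sigma^i}{i!}\Lambda_iA^iB\Big)_i\qquad\text{uniformly for }\sigma\in[1/2,1].
$$

The rows of the limit are linearly independent functions of $\sigma$. The corresponding Gramians are therefore uniformly invertible for $\tau\le\tau_0$, with some $\tau_0\in(0,\min\{1,T\})$. Hence for each such $\tau$ and each vector $\lambda$ there is a function $\mu$ on $[1/2,1]$, linear in $\lambda$, with $\|\mu\|_\infty\le C|\lambda|$ and

$$
D_\tau\Lambda\Delta=-\lambda,\qquad\text{where }\Delta:=\int_{1/2}^1e^{A\tau\sigma}B\mu(\sigma)\,d\sigma.
$$

Note that $|\Delta|\le C|\lambda|$ and $\operatorname{dist}(\Delta,E_i)\le C\tau^i|\lambda|$.

Fix $\alpha\in(0,H)$ with $\alpha+\delta>1/q$. Put $\tau_k:=2^{-k}\tau_0$, $t_k:=T-\tau_k$ and

$$
R(t):=z+e^{A(T-t)}\big(X^\varepsilon(t)-x_{\bar u}(t)\big),\qquad\lambda_k:=D_{\tau_k}\Theta(R(t_k)).
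$$

On $[t_k,t_{k+1})$ we set $u^\varepsilon(t):=\bar u(t)+\tau_k^{-1}\mu((T-t)/\tau_k)$, with $\mu$ chosen for $\tau_k$ and $\lambda_k$, provided that

$$
|\lambda_k|\le\sqrt\varepsilon\,\tau_k^{\alpha+\delta}.\tag{13}
$$

At all other times we set $u^\varepsilon:=\bar u$. Then

$$
\|u^\varepsilon-\bar u\|_p^p\le C\varepsilon^{p/2}\sum_k\tau_k^{p(\alpha+\delta-1/q)}\le C\varepsilon^{p/2},\qquad
\|R-z\|_\infty\le r_\varepsilon:=C\big(\sqrt\varepsilon+\varepsilon[W]_\alpha\big).
$$

Suppose that (13) holds. Then $R(t_{k+1})=R(t_k)+\Delta_k+\nu_k$, where $\Delta_k$ is the above vector $\Delta$ and $\nu_k:=\varepsilon\int_{t_k}^{t_{k+1}}e^{A(T-s)}\Sigma\,dW$. By (8),

$$\operatorname{dist}(\nu_k,E_i)\le C\varepsilon[W]_\alpha\tau_k^{i+\delta+\alpha}.$$

By construction $\theta_i(R(t_k))+\Lambda_i\Delta_k=0$. Moreover $|\nabla\theta_i-\Lambda_i|\le Cr_\varepsilon$ on the segment from $R(t_k)$ to $R(t_k)+\Delta_k$. The mean value theorem in $\mathbb R^n/E_i$ therefore gives

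$$
|\lambda_{k+1}|\le C\big(r_\varepsilon|\lambda_k|+\varepsilon[W]_\alpha\tau_k^{\alpha+\delta}\big).
$$

We also have $|\lambda_0|\le C\varepsilon[W]_\alpha$. For a fixed path and small $\varepsilon$, induction now yields (13) for all $k$. Hence $\Theta(X^\varepsilon(T))=\lim_k\Theta(R(t_k))=0$. As $X^\varepsilon(T)$ is close to $z$, it belongs to $M$. ∎

## 4. The selection principle

To apply Section 3 to the follower, we split the state space into pieces on which no response is lost abruptly.

**Definition 4.1.** (Stratification)
A *stratification* for $\Psi$ is a countable partition $\mathcal M$ of $\mathbb R^n$ into submanifolds such that the restriction of $\Psi$ to each $M\in\mathcal M$ is inner semicontinuous. This means that $\operatorname{dist}(y,\Psi(z'))\to0$ as $z'\to z$ within $M$, for all $z\in M$ and $y\in\Psi(z)$.

**Lemma 4.1.**
Suppose that $f,g,h$ are semialgebraic, or that they are real analytic and the feasible sets of (2) are locally uniformly bounded. Then $\Psi$ has a stratification. In the linear case the strata can be chosen to have constant rank.

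**Proof:**
Partition $\mathbb R^n$ into half-open unit cubes. Over each cube, the graph of $\Psi$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. By Hardt's triviality theorem [7], the cube splits into finitely many definable sets $P$ such that the graph over $P$ is homeomorphic to a product with $P$, compatibly with the projection onto $P$. Every point of this graph thus lies on a continuous selection over $P$. Each $P$ is a finite disjoint union of definable analytic cells [7], which gives a stratification.

The finitely many functions $\dim(T_zM+K_i+N_l)$ are definable on a cell $M$. Split $M$ into cells on which they are constant. The new cells of dimension $\dim M$ are open in $M$ and hence have constant rank. Repeat the procedure on the cells of smaller dimension. ∎

We can now state the main results.

**Theorem 4.1.** (Selection under nondegenerate noise)
Let $\operatorname{rank}\Sigma=n$ and let $\mathcal M$ be a stratification for $\Psi$. Then

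$$
S:=\bigcup_{M\in\mathcal M}\{z\in M\mid T_zM+\mathcal D_j(z)=\mathbb R^n\}
$$

is selecting. If some optimal control of (4) is regular, then

$$
\lim_{\varepsilon\to0}v(\varepsilon)=\min\{J(x_u,u,y)\mid u\in\mathcal U,\ (x_u(T),y)\in\operatorname{cl}G_S\},\tag{14}
$$

and asymptotically optimal states and responses approach the solutions of (4) in the sense of Theorem 2.1(iii).

**Theorem 4.2.** (Selection for linear dynamics)
In the linear case, let $\Sigma$ be arbitrary and let $\mathcal M$ be a stratification for $\Psi$ whose strata have constant rank. Then the union $S$ of the strata satisfying (12) is selecting. Formula (14) and the conclusion of Theorem 2.1(iii) hold without further assumptions.

**Proof of Theorems 4.1 and 4.2:**
By Theorem 3.1(i) or 3.2(i), the complement of $S$ is a countable union of polar sets. This is (S1).

Let $z=x_{\bar u}(T)\in S$ and let $M$ be its stratum. Theorem 3.1(ii) or 3.2(ii) provides strategies for which, almost surely, $X^\varepsilon(T)$ converges to $z$ and eventually lies in $M$. Inner semicontinuity on $M$ gives (S2).

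Now apply Theorem 2.1, recalling that every control is regular in the linear case. ∎

The next two results identify situations in which the limit is one of the two classical values. Neither requires a stratification.

**Corollary 4.1.** (Optimistic limit)
Fix the dynamics, $U$, $p$ and the noise. Consider the property that $v(\varepsilon)\to v_{\rm opt}$ for all costs and followers that satisfy the standing assumptions and for which $\Psi$ has closed graph.

(i) If $\operatorname{rank}\Sigma=n$, this property holds if and only if $\mathcal D_j(x_u(T))=\mathbb R^n$ for all $u\in\mathcal U$.

(ii) In the linear case with $\Sigma\ne0$, it holds if and only if $qH>1$ and $\operatorname{im}\Sigma\subseteq\operatorname{im}B$.

**Proof:**
Apply Theorems 3.1 and 3.2 to the manifolds $M=\{z\}$. For these, (12) is equivalent to the condition in (ii).

If the stated condition holds, then $\{x_u(T)\}$ is attainable for every $u$. Hence $S=\mathbb R^n$ is selecting. Since $G_S$ is closed, Theorem 2.1(i) gives $v(\varepsilon)\to v_{\rm opt}$.

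If the condition fails, then $\{\hat z\}$ is polar for some $\hat z=x_{\hat u}(T)$. Take the linear follower

$$
\min_y\{(z-\hat z)^Ty\mid y\in[-1,1]^n\}\tag{15}
$$

and the costs $F_0=\gamma|y|^2$ and $F_1=|u|^p$ with $\gamma>\|\hat u\|_p^p$. We have $0\in\Psi(\hat z)$, while every response at $z\ne\hat z$ satisfies $|y|\ge1$. Thus $v_{\rm opt}<\gamma\le v(\varepsilon)$ for all $\varepsilon>0$. ∎

**Corollary 4.2.** (Pessimistic limit)
Let $H=1/2$ and $\operatorname{rank}\Sigma=n$, and let $p\ge2$ or $U$ be compact. Suppose that $\Psi$ has closed graph and that $S:=\{z\mid\Psi(z)\text{ is a singleton}\}$ has full Lebesgue measure. Then $S$ is selecting. If some optimal control of (4) is regular, then $v(\varepsilon)\to v_{\rm pes}$.

**Proof:**
The drift $b(X)+B(X)u$ is almost surely square integrable in time. Switch it off when the integral of its square reaches $k$. By Girsanov's theorem, the endpoint of the resulting process has an absolutely continuous law. Letting $k\to\infty$ proves (S1). Since $\Psi$ is upper semicontinuous and is single-valued on $S$, condition (S2) holds with $u^\varepsilon=\bar u$.

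Theorem 2.1 now gives $v(\varepsilon)\to\overline v_S$, and $\overline v_S\ge v_{\rm pes}$ because responses on $S$ are unique. Conversely, for a deterministic control $u$, upper semicontinuity and Fatou's lemma give

$$\limsup_{\varepsilon\to0}v(\varepsilon)\le\max_{y\in\Psi(x_u(T))}J(x_u,u,y).$$

Taking the infimum over $u$ finishes the proof. ∎

**Remark 4.1.**
Suppose that $\Psi$ has closed graph and, as in [4], is inner semicontinuous at $(\hat x(T),\hat y)$, where $(\hat x,\hat u,\hat y)$ is a global solution of (1). Then $v(\varepsilon)\to v_{\rm opt}$ for every $\Sigma$ and $H$. Indeed, the lower estimate of Theorem 2.1 uses only (S1) and so applies to $S=\mathbb R^n$. The proof of the upper estimate works with $u^\varepsilon=\hat u$.

We close with three examples. The first shows that every bracket threshold occurs.

**Example 4.1.**
Let $n\ge3$, $U=\mathbb R^2$, $x_0=0$, $\Sigma=\mathrm{Id}$ and $H=1/2$. Consider

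$$
|y|^2+\int_0^T|u|^p\,dt\to\min,\qquad\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_i=x_{i-1}u_1\quad(3\le i\le n),
$$

with the follower (15) for $\hat z=0$. Here $v_{\rm opt}=0$ and $v_{\rm pes}=n$, and every control is regular.

The sign patterns of $z$ form a stratification. On a stratum $M$, the least value of $|y|^2$ over $\Psi(z)$ is $\dim M$. For $1\le j\le n-1$ we compute

$$\mathcal D_j=\operatorname{span}\{B_1,e_2,\dots,e_{j+1}\}.$$

A stratum with a transversal point therefore has dimension at least $n-j-1$. The stratum

$$\{z\mid z_1=\dots=z_{j+1}=0,\ z_i>0\text{ for }i>j+1\}$$

has this dimension, is transversal everywhere and has $0$ in its closure. For $j=0$ only the open strata remain. Theorem 4.1 gives

$$
\lim_{\varepsilon\to0}v(\varepsilon)=
\begin{cases}
n&\text{if }p\ge2,\\[2pt]
\max\{n-j-1,0\}&\text{if }\dfrac{2j+2}{2j+1}\le p<\dfrac{2j}{2j-1},\quad j\ge1.
\end{cases}
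$$

For $n=3$, the limit is $3$ if $p\ge2$, it is $1$ if $4/3\le p<2$, and it is $0$ if $p<4/3$.

**Example 4.2.**
Keep the costs, the follower, $x_0$ and $H$ of Example 4.1. Take the dynamics $\dot x_1=u$, $\dot x_{i+1}=x_i$ with $U=\mathbb R$, and let $\Sigma=e_l$, so that the noise enters the $l$-th integrator.

If $l=1$ and $p<2$, then every stratum satisfies (12), and the limit is $v_{\rm opt}=0$. In all other cases (12) means $e_l,\dots,e_n\in T_zM$, and Theorem 4.2 gives the limit $n-l+1$.

**Example 4.3.**
The regularity assumption in Theorem 4.1 cannot be omitted. Let $n=1$, $U=\mathbb R$, $b=B=0$, $\Sigma=1$ and $x_0=0$. Take $F_0=y$, $F_1=|u|^p$ and the follower (15) with $\hat z=0$. By symmetry $v(\varepsilon)=0$ for every $\varepsilon>0$, whereas $\underline v_S=-1$.
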